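# Subset Selection with Refitting: Cut Sparsifiers Beyond the Ramanujan Bound for Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best subset selection under uniform relative error, for designs whose rows form a binary linear code. The main example is cut sparsification. We prove that every undirected graph with $n$ vertices and nonnegative weights has a reweighted subgraph with at most $(4/\pi+o(1))\,n/\varepsilon^2$ edges that preserves all cuts within $1\pm\varepsilon$. Here $o(1)\to0$ as $\varepsilon\to0$, uniformly in the graph. The Batson–Spielman–Srivastava constant is $4$, and spectral sparsifiers cannot in general go below the Ramanujan constant $2$. Our result confirms a bound proposed by Chen, Shi and Trevisan. For arbitrary binary linear codes of dimension $n$ we obtain the constant $2\ln2$. The proof scores a partial selection by the cost of its best refit. It establishes existence and does not give a polynomial-time algorithm.

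## 1 Introduction

When a feature is removed from a model, the surviving coefficients can absorb part of the damage. Zhu, Zhang and Xia [1] build this refit into selection and elimination criteria for least squares, and they ask for such criteria for other objectives. We develop one for uniform relative error and use it to lower the number of features known to suffice.

Let $\mathcal C\subseteq\{0,1\}^p$ be a binary linear code, and let $\mathbf X$ be the real matrix whose rows are the words of $\mathcal C$. For a vector $w$ write $w(c)=\sum_ew_ec_e$. Given $w\ge0$, consider

$$\min_{w'\ge0}\|w'\|_0\quad\text{s.t.}\quad|w'(c)-w(c)|\le\varepsilon\,w(c)\ \text{ for all }c\in\mathcal C.\tag{1}$$

This is best subset selection with design $\mathbf X$ and response $\mathbf Xw$. A feasible $w'$ is an *$\varepsilon$-sparsifier*. The problem has two well-studied forms.

**Cut sparsification.** The features are the edges of a graph and the words are its cuts. Benczúr and Karger [2] obtained $O(n\log n/\varepsilon^2)$ edges. Batson, Spielman and Srivastava [3] obtained $(4+o(1))n/\varepsilon^2$, the best published constant we know for general graphs. At average degree $d$, this is error $2\sqrt2/\sqrt d$, while the Ramanujan bound is $2/\sqrt d$.

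Chen, Shi and Trevisan [4] reached $(2\sqrt{2/\pi}+o(1))/\sqrt d\approx1.596/\sqrt d$ for the complete graph. They proposed that every graph admits error below $1.6/\sqrt d$, up to lower-order terms. They also noted that no approach was known for going below $2/\sqrt d$, or even $2\sqrt2/\sqrt d$ [4, §1.4].

**Code sparsification.** Khanna, Putterman and Sudan [5] introduced the general problem and found sparsifiers of nearly linear size. As we recall them, the preprints [6, 7] reach linear size by volume arguments, the second using the group symmetry. We claim no novelty for the order $n/\varepsilon^2$. Our subject is the leading constant.

**Theorem 1.1.** *For every $\eta>0$ there is $\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and all $n$.*

1. *Every undirected graph with $n$ vertices and nonnegative weights has an $\varepsilon$-cut sparsifier with at most $(4/\pi+\eta)n/\varepsilon^2$ edges.*
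2. *Every nonnegatively weighted binary linear code of dimension $n$ has an $\varepsilon$-sparsifier with at most $(2\ln2+\eta)n/\varepsilon^2$ features.*

Part 1 gives error $(2\sqrt{2/\pi}+o_d(1))/\sqrt d$ for every graph. Nothing is assumed about expansion, degrees, weight ratios or correlations between features.

**Notation.** We write $\gamma$ for the standard Gaussian law, $D$ for relative entropy, $\operatorname{Ent}$ for entropy in nats, $|\cdot|$ for the Euclidean norm of a vector and $\circ$ for the coordinatewise product. An *allowance* is a function $\Lambda(c)=\sum_e\lambda_ec_e$ with $\lambda\ge0$.

## 2 Revisit Two Classical Selection Rules

**Independent sampling** keeps feature $e$ with probability $\rho_e$ and freezes its coefficient at $w_e/\rho_e$. Local failures are never repaired. For example, uniform sampling of $O(n)$ edges from a large complete graph leaves isolated vertices.

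**Spectral selection** does adapt the coefficients. However, it preserves the Laplacian quadratic form on all real vectors, which is more than (1) requires. On expanders of growing degree and girth, this forces $(2-o(1))n/\varepsilon^2$ edges [8].

We keep the original objective and sample with a refit. Symmetry provides a cheap refit for all the lower constraints in (1), and a different one for all the upper constraints. The next section shows how to satisfy both at once without enlarging either constraint set.

## 3 Objective-Based Selection and Elimination

### 3.1 The Criterion

For $y\in[0,1]^p$, let $\xi\sim\operatorname{Ber}(y)$ have independent $0/1$ coordinates with mean $y$.

**Definition 3.1 (Objective-based score).** Let $A\subseteq\mathbb R^p$ be closed and convex with nonempty interior, and let $0<\tau\le1$. Put $\varphi(s)=-\ln\gamma(A/\tau-s)$ and

$$\Psi_A(y)=\sup_{h\in\mathbb R^p}\Big\{\mathbb E_{\xi\sim\operatorname{Ber}(y)}\,\varphi(\xi/\tau+h)-\tfrac12|h|^2\Big\}.$$

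The score is the relative entropy needed to move a blurred random subset into $A$ while keeping its mean equal to $y$.

**Theorem 3.2 (Rounding).** *Let $\rho\in[0,1]^p$, $\xi\sim\operatorname{Ber}(\rho)$ and $0<\eta,\tau\le1$. Let $A_1,A_2$ be closed convex sets. Suppose that for $i=1,2$ there are mean-zero random vectors $u_i,G_i$, with $G_i$ independent of $(\xi,u_i)$, such that*

$$\xi+u_i+\tau G_i\in A_i\ \text{ a.s.},\qquad\mathbb E|u_i|^2\le\Delta,\qquad D(G_i\|\gamma)\le\Delta.$$

*Then some $y\in A_1\cap A_2\cap[0,1]^p$ with $\sum y_e=\sum\rho_e$ has at most $\eta p+C_{\eta,\tau}(\Delta+1)$ fractional coordinates, where $C_{\eta,\tau}=48\tau^{-2}e^{20/(\eta\tau)}$.*

**Remark 3.3 (Origin of the criterion).** The Hessian of $\Psi_A$ is the curvature with $h$ frozen, plus a Schur-complement term from re-optimizing $h$. The same block elimination separates the exact criteria of [1] from the classical ones.

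Potentials that reserve room for future rounding, combined with a concave measure of fractionality, appear in matrix discrepancy [9, 10]. See [11] for a variational argument. That centered convex sets have large intersections is the theme of [12, 13]. Theorem 3.2 is a version of this idea for random subsets.

### 3.2 Refitting by Sign Changes

The one-sided refit is the gauge transformation of spin glass theory [14].

**Lemma 3.4 (Sign refit).** *Let $F$ be a set of features, $J\in\mathbb R^F$ and $\Lambda$ an allowance. Let $\sigma\in\mathcal C$ minimize $J(c)+\Lambda(c)$, with ties broken in a fixed order. Then*

$$\big(J\circ(-1)^\sigma\big)(c)\ge-\Lambda(c)\quad\text{for all }c\in\mathcal C.$$

*If $J=a\circ g$ with $g\sim\gamma$, put $\hat g=g\circ(-1)^\sigma$ and $z=\mathbb E\hat g$. Then*

$$D(\hat g-z\|\gamma)+\tfrac12|z|^2=D(\hat g\|\gamma)\le\operatorname{Ent}(\sigma),\qquad\mathbb E\Lambda(\sigma)\le|a|\sqrt{2\operatorname{Ent}(\sigma)}.$$

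## 4 Theory of Selection with Refitting

A *minor* of a code is obtained by deleting some coordinates and requiring others to vanish.

**Definition 4.1 (Width constant).** A code has *width constant* $\kappa$ if, for every minor $\mathcal D$ and every vector $a$,

$$\mathbb E\max_{c\in\mathcal D}\sum_ea_eg_e(-1)^{c_e}\le\sqrt{\kappa\dim\mathcal D}\;|a|,\qquad g\sim\gamma.$$

**Lemma 4.2 (Width).** *Every binary linear code has width constant $2\ln2$. Every cut code has width constant $4/\pi$.*

We first eliminate features at an unspecified constant cost.

**Lemma 4.3 (Elimination).** *There is an absolute constant $C_0$ with the following property. Let $w>0$ on a set $F$ of features, and let $\Lambda$ be an allowance. Let $H>0$ bound $\operatorname{Ent}(\sigma)$ in Lemma 3.4 for all $0<a\le w$. If $|F|\ge C_0(H+1)$, then some $w'$ with $0\le w'\le2w$ vanishes on at least a quarter of $F$ and satisfies*

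$$|w'(c)-w(c)|\le16\sqrt{H/|F|}\,w(c)+4\Lambda(c)\quad\text{for all }c.$$

**Corollary 4.4.** *For $0<\varepsilon<1$, every nonnegatively weighted binary linear code of dimension $n$ has an $\varepsilon$-sparsifier of size $O(n/\varepsilon^2)$.*

The leading constant is obtained one scale at a time. Features at higher scales lend a small allowance to the current scale.

**Assumption (One scale).** Let $0<\delta\le1/40$, $R\ge1$ and $N\ge1$. The code $\mathcal C$ has coordinates $E\sqcup U$ and width constant $\kappa\le2$. Its subcode vanishing on $U$ has dimension $r$. The weights $w>0$ live on $E$, the allowance $\Lambda$ lives on $U$, and:

- **(S1)** $r\le N$, $\ \sum_Ew_e\le N$ and $|E|\le N/\varepsilon^2$;
- **(S2)** $\ln\sum_{c\in\mathcal C|_U}e^{-\delta^3\Lambda(c)}\le\delta^2N$;
- **(S3)** $\ln\sum_{c\in\mathcal C}e^{-t(w(c)+\Lambda(c))}\le Ne^{-t/R}$ for all $t\ge1$.

For a threshold $0<\omega<1$, define

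$$E'=\{e\in E:w_e\ge\omega\varepsilon^2\},\qquad m=\frac{\kappa r+30\delta N}{\varepsilon^2},$$

$$\Pi=\Big\{\rho\in\mathbb R^{E'}:\ \rho_e\ge\delta w_e/\varepsilon^2,\ \textstyle\sum\rho_e=m\Big\}.$$

For $\rho\in\Pi$ put $b_e=w_e/\rho_e\le\varepsilon^2/\delta$. Let $\zeta_e=\lfloor\rho_e+V_e\rfloor-\rho_e$, where the $V_e$ are independent and uniform on $[0,1]$. Then $b\circ\zeta$ is the error of independent sampling.

**Lemma 4.5 (Refit).** *Assume one scale, with $E'\ne\emptyset$. Let $\chi>0$ and $\varepsilon\le\varepsilon_0(\delta,\omega,\chi)$. For every $\rho\in\Pi$ there are $z\ge0$ and mean-zero functions $u^+,u^-$ of $V$ such that*

$$\sum z_e\le\varepsilon m-3\delta N/\varepsilon,\qquad\mathbb E|u^\pm|^2\le\chi N/\varepsilon^2,$$

$$\big(b\circ(\pm\zeta+u^\pm+z)\big)(c)\ge-3\varepsilon\Lambda(c)\quad\text{a.s., for all }c.$$

**Lemma 4.6 (Selection).** *Assume one scale and $\varepsilon\le\varepsilon_0(\delta,R)$. There is $w'\ge0$ on $E$ with*

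$$\|w'\|_0\le\frac{\kappa r+33\delta N}{\varepsilon^2},\qquad|w'(c)-w(c)|\le(1+\delta)\varepsilon w(c)+5\varepsilon\Lambda(c)\quad\text{for all }c.$$

Summing over scales gives the main result. With Lemma 4.2, it implies Theorem 1.1.

**Theorem 4.7.** *For every $\eta>0$ there is $\varepsilon_0(\eta)>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every nonnegatively weighted binary linear code of dimension $n$ and width constant $\kappa\le2$ has an $\varepsilon$-sparsifier of size at most $(\kappa+\eta)n/\varepsilon^2$.*

All proofs are in Appendices A–G.

## 5 Discussion

### 5.1 Highly Correlated Interaction Features

Take any weighted data set in $\{\pm1\}^n$ and form all $2^n$ monomial features. The sets on which two monomials disagree form a binary linear code of dimension at most $n$. Hence $(2\ln2+o(1))n/\varepsilon^2$ reweighted observations preserve all pairwise squared distances between monomials within $1\pm\varepsilon$, however small those distances are. For uniformly distributed data, this is the size given by the Gilbert–Varshamov counting argument.

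### 5.2 Limitations

The proof uses a fixed point theorem and optimization over all words, so it gives no efficient algorithm. The threshold $\varepsilon_0(\eta)$ is very small. We do not claim that $4/\pi$ is optimal. Any better width constant for cut codes would improve it through Theorem 4.7.

## 6 Conclusion

Scoring a selection after its best refit reduces two-sided sparsification to one-sided problems, which symmetry solves. For small $\varepsilon$, this gives every graph a cut sparsifier below the Ramanujan bound. Two questions remain: whether such sparsifiers can be found in polynomial time, and what the optimal constant is.

## References

1. Z. Zhu, Y. Zhang, Y. Xia. Best subset selection: optimal pursuit for feature selection and elimination. ICML 2025.
2. A. Benczúr, D. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. STOC 1996.
3. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41, 2012.
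4. A. Chen, J. Shi, L. Trevisan. Cut sparsification of the clique beyond the Ramanujan bound. arXiv:2008.05648.
5. S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA 2024.
6. V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. Preprint, 2026 (cited from memory; no result is assumed).
7. A. Basu, P. Kothari, R. Meka, S. Tudose. Optimal sparsifiers for abelian Cayley graphs. Preprint, 2026 (cited from memory; no result is assumed).
8. N. Srivastava, L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. arXiv:1707.06364.
9. E. Ezeunala, H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.
10. T. Kathuria. A walk from free probability to matrix discrepancy I. arXiv:2609.18914.
11. O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.
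12. V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math. 152, 2000.
13. S. Nakamura, H. Tsuji. The Gaussian correlation inequality for centered convex sets. Preprint, 2025.
14. H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing.* Oxford, 2001.
15. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.
16. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
17. K. Marton. A measure concentration inequality for contracting Markov chains. GAFA 6, 1996. See also P.-M. Samson, Ann. Probab. 28, 2000, Theorem 1.
18. S. Chatterjee. A generalization of the Lindeberg principle. Ann. Probab. 34, 2006.
19. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. 5, 1980.

## A Standard Facts

Besides the Efron–Stein, Hoeffding, Sudakov–Fernique, Prékopa and Gaussian concentration inequalities [15], we use the following.

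**(F1)** $\mathbb E_\nu f\le D(\nu\|\mu)+\ln\mathbb E_\mu e^f$, with equality for $d\nu\propto e^fd\mu$. In particular $\operatorname{Ent}(\sigma)\le\mathbb Ef(\sigma)+\ln\sum_ce^{-f(c)}$, with equality for a suitable law of $\sigma$.

**(F2)** Suppose $\mathbb Ee^{tY_c}\le e^{t^2s^2/2}$ for all $t$ and all $c$ in a finite set. Then $\mathbb EY_\sigma\le s\sqrt{2\operatorname{Ent}(\sigma)}$ for every random index $\sigma$ [16].

**(F3)** (Talagrand; see [15].) Any $G$ can be coupled with $g\sim\gamma$ so that $\mathbb E|G-g|^2\le2D(G\|\gamma)$.

**(F4)** (Marton [17].) If $\mu$ is a product law, then $x\sim\mu$ and $x'\sim\nu$ can be coupled so that $\mathbb E\sum_e\mathbb P(x'_e\ne x_e\mid x)^2\le2D(\nu\|\mu)$.

## B Proof of Theorem 3.2

Fix $A=A_i$, which has nonempty interior because $G_i$ has a density. Put $L=1/\tau$. Let $\nu_s$ be $N(s,I)$ conditioned on $LA$. The function $\varphi\ge0$ is smooth, and it is convex by Prékopa's inequality. Its derivatives are

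$$\nabla\varphi(s)=s-\operatorname{mean}(\nu_s),\qquad0\preceq\nabla^2\varphi(s)=I-\operatorname{Cov}(\nu_s)\prec I.$$

The score $\Psi=\Psi_A$ is nonnegative and lower semicontinuous.

**Initial value.** Every law $\nu$ on $LA$ satisfies $\varphi(s)\le D(\nu\|N(s,I))$. Apply this to $L\xi+Lu_i+G_i$, given $(\xi,u_i)$, to get
$$\varphi(L\xi+h)\le\Delta+\tfrac12|Lu_i-h|^2.$$
Since $\mathbb Eu_i=0$, it follows that $\Psi(\rho)\le\Delta(1+L^2/2)$.

**Domain.** Suppose $y\notin\operatorname{int}A$. Choose a unit vector $d$ with $\langle d,x-y\rangle\le0$ on $A$, and set $Y=L\langle d,\xi-y\rangle$. For large $t$, the Gaussian tail bound gives
$$\varphi(L\xi+td)\ge\tfrac12(t+Y)^2+\ln(t+Y).$$
As $\mathbb EY=0$, we get $\Psi(y)=\infty$.

Now suppose $y\in\operatorname{int}A$. The expression maximized in Definition 3.1 equals
$$-\mathbb E\ln\int_{LA}e^{\langle h,x-Ly\rangle}\,dN(L\xi,I)(x).$$
It tends to $-\infty$ as $|h|\to\infty$ and has a negative definite Hessian in $h$. So the maximizer $h$ is unique, and both $h$ and $\Psi$ are smooth in $y$.

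**Three estimates.** At the maximizer put $q=\nabla\varphi(L\xi+h)-h$ and $P=\mathbb E\nabla^2\varphi(L\xi+h)$. Then $\mathbb Eq=0$, and
$$D\big(\nu_{L\xi+h}\,\|\,N(L\xi,I)\big)=\varphi(L\xi+h)-\langle h,q\rangle-\tfrac12|h|^2$$
has expectation $\Psi$. Replacing $\nu_{L\xi+h}$ by the Gaussian with the same mean and covariance cannot increase this divergence. Since $s-1-\ln s\ge(1-s)^2/2$ on $(0,1]$,

$$\mathbb E|q|^2\le2\Psi,\qquad\|P\|_F^2\le4\Psi.\tag{2}$$

The function $f(x)=\varphi(Lx+h)-L\langle h,x\rangle$ is convex, with gradient $Lq$ at $\xi$. Changing $\xi_e$ therefore lowers it by at most $L|q_e|$. By Efron–Stein,

$$\operatorname{Var}f(\xi)\le2L^2\Psi.\tag{3}$$

**Curvature.** On the fractional coordinates of $y$, use the scaled derivatives $\sqrt{y_e(1-y_e)}\,\partial_e$, with the scaling fixed at $y$. Let $\psi_e=(\xi_e-y_e)/\sqrt{y_e(1-y_e)}$. Differentiating through the maximizer gives

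$$\nabla^2\Psi=Q+M^T(I-P)^{-1}M.$$

Here $Q_{ee}=0$, because the expectation is multilinear in $y$ for fixed $h$. For $e\ne e'$ we have $Q_{ee'}=\mathbb E[f\psi_e\psi_{e'}]$, and the column $M_e$ is $\mathbb E[q\psi_e]$. Bessel's inequality with (2) and (3) gives

$$\|Q\|_F\le2L\sqrt\Psi,\qquad\|M\|_F^2\le2\Psi.$$

**The minimizer.** Put $\Phi=1+\Psi_{A_1}+\Psi_{A_2}$ and $\lambda=20L/(\eta p)$. Let $y$ minimize
$$\ln\Phi(y)+\lambda\sum_e\operatorname{Ent}(\operatorname{Ber}(y_e))$$
over $\{y\in[0,1]^p:\sum y_e=\sum\rho_e\}$. Then $y\in A_1\cap A_2$, and
$$\Phi(y)\le e^{\lambda p}\Phi(\rho)\le3L^2e^{20L/\eta}(\Delta+1).$$

Let $\mathcal U$ be the space of scaled directions $x$ on the fractional coordinates that satisfy two conditions:

- $x$ preserves $\sum y_e$;
- for $i=1,2$, the vector $M_ix$ is orthogonal to all eigenvectors of $P_i$ with eigenvalue above $1/2$.

By (2), $\mathcal U$ has codimension at most $16\Phi$.

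Since $Q_i$ has trace zero, its trace on $\mathcal U$ is at most $\sqrt{16\Phi}\,\|Q_i\|_F\le8L\Phi$. The Schur-complement term has trace at most $2\|M_i\|_F^2\le4\Psi_{A_i}$ on $\mathcal U$. Hence $\nabla^2\ln\Phi\preceq\nabla^2\Phi/\Phi$ has trace at most $20L$ there.

The scaled Hessian of the entropy term is $-\lambda I$. Minimality thus gives $\lambda\dim\mathcal U\le20L$. So at most $\eta p+16\Phi(y)$ coordinates are fractional. ∎

## C Proofs of Lemmas 3.4 and 4.2

**Lemma 3.4.** By minimality of $\sigma$,
$$(J\circ(-1)^\sigma)(c)=J(\sigma\oplus c)-J(\sigma)\ge\Lambda(\sigma)-\Lambda(\sigma\oplus c)\ge-\Lambda(c).$$
Given $\sigma=c$, the density of $\hat g$ with respect to $\gamma$ is at most $1/\mathbb P(\sigma=c)$. Convexity of $D$ gives $D(\hat g\|\gamma)\le\operatorname{Ent}(\sigma)$. The identity for $\hat g-z$ follows by expanding the Gaussian density. Finally, comparison with the zero word gives $\Lambda(\sigma)\le-(a\circ g)(\sigma)$, and (F2) applies. ∎

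**Lemma 4.2.** The first claim is (F2).

A minor of a cut code is the cut code of a multigraph, and loops can be ignored. Pin one vertex in each component, leaving $r=\dim\mathcal D$ free signs $x_u$. Put $d_u=\sum_{e\ni u}a_e^2$.

Flipping a set $T$ of free signs changes $\sum_{e=uv}a_eg_ex_ux_v$ by a variable of variance at most $4\sum_{u\in T}d_u$. This is the increment variance of $\sum_{u\text{ free}}\sqrt{d_u}\,g_ux_u$. By Sudakov–Fernique, the expected maximum is at most
$$\sqrt{2/\pi}\sum_{u\text{ free}}\sqrt{d_u}\le\sqrt{4r/\pi}\,|a|.\qquad∎$$

## D Proofs of Lemma 4.3 and Corollary 4.4

Put $p=|F|$ and $\theta=2\sqrt{H/p}$. For $t\in(0,1]^F$ let $a=t\circ w$ and
$$W(t)=\mathbb E\max_c\,[-(a\circ g)(c)-\Lambda(c)]\ge0.$$
The maximizer is almost surely unique on $F$, so $\partial_eW=w_ez_e/2$, with $z$ as in Lemma 3.4.

Choose $t$ to minimize $W(t)-\theta\sum w_e\ln t_e$. Then $t_ez_e\le2\theta$, with equality when $t_e<1$. Since $|z|^2\le2H$, at most $p/8$ coordinates have $t_e<1$. The centered vector $G=\hat g-z$ satisfies $D(G\|\gamma)\le H$ and
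$$(a\circ G)(c)\ge-B(c),\qquad B(c):=2\theta w(c)+\Lambda(c).$$

Couple $G$ with $g'\sim\gamma$ by (F3), and put $\xi_e=\mathbf 1\{g'_e>0\}$. Then
$$\sqrt{\pi/8}\;\mathbb E[G\mid\xi]=\xi-\tfrac12+u,\qquad\mathbb Eu=0,\quad\mathbb E|u|^2\le H.$$
If $G'$ is an independent copy of $G$, then $\xi+u+G'$ lies in
$$A_1=\{x:(a\circ(x-\tfrac12))(c)\ge-2B(c)\text{ for all }c\}.$$
Reflection gives the corresponding statement for $A_2=\mathbf 1-A_1$.

Apply Theorem 3.2 with $\tau=1$ and $\eta=1/16$. For large $C_0$, it gives $y\in A_1\cap A_2$ with sum $p/2$ and at most $p/8$ fractional coordinates. At least $3p/8$ coordinates of $y$ vanish, and at least $p/4$ of these have $t_e=1$. The vector $w'=w+a\circ(2y-1)$ has error at most $4B(c)$, which proves the lemma.

For the corollary, take $\Lambda=0$ and $H=n$. Repeat while the support exceeds $Cn/\varepsilon^2$. The relative errors are dominated by a geometric series with sum $O(\varepsilon/\sqrt C)$, so a large constant $C$ suffices. ∎

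## E Proof of Lemma 4.5

Sampling noise is skewed, so changing its signs alters its law. We first refit Gaussian noise, and then transfer a soft version of the result. Only a few sign changes will remain.

By (S1) and (S2),

$$\ln\sum_{c\in\mathcal C}e^{-\Lambda(c)}\le r\ln2+\delta^2N\le N.\tag{4}$$

**Step 1 (Gaussian refit).** Apply Lemma 3.4 on $E'$ with allowance $\varepsilon\Lambda$ and any $a$ with $|a|^2\le\varepsilon^2N/\delta$. By (F1) and (S2),
$$\operatorname{Ent}(\sigma|_U)\le\delta^2N+\delta^3\mathbb E\Lambda(\sigma)\le\delta^2N+\delta^2\sqrt{N\operatorname{Ent}(\sigma)}.$$
Also $\operatorname{Ent}(\sigma)\le N\ln2+\operatorname{Ent}(\sigma|_U)$. Together these give

$$\operatorname{Ent}(\sigma)\le N,\qquad\operatorname{Ent}(\sigma|_U)\le2\delta^2N.\tag{5}$$

Let $s_e^2=\operatorname{Var}\zeta_e\le\min(\rho_e,1)$ and take $a=b\circ s$. This is allowed because $|a|^2\le\sum b_ew_e\le\varepsilon^2N/\delta$. Put $v=s\circ\mathbb E\hat g$.

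For each pattern on $U$, consider the maximum of $\sum_{e:v_e>0}s_eg_e(-1)^{c_e}$ over the words with that pattern. These maxima all have the same law, with mean at most $\sqrt{\kappa rm}$, and each is $\sqrt m$-Lipschitz in $g$. Gaussian concentration, (F2) and (5) give

$$\sum(v_e)_+\le\sqrt{\kappa rm}+2\delta\sqrt{Nm}\le\varepsilon m-11\delta N/\varepsilon.\tag{6}$$

The last step uses $\sqrt{\kappa rm}\le\frac12(\kappa r/\varepsilon+\varepsilon m)=\varepsilon m-15\delta N/\varepsilon$ and $m\le3N/\varepsilon^2$.

**Step 2 (Transfer).** Fix a sign, and let $\mu$ be the law of $\pm\zeta$. Let $\theta\in(0,1)$ be small, depending only on $\delta,\omega,\chi$. For $t\in[0,1]^{E'}$ define

$$F(x)=\ln\sum_c\exp\Big(-\frac{(b\circ x)(c)+2\varepsilon\Lambda(c)}{\theta\varepsilon}\Big)\ge0,\qquad f_t(x)=F(x)+\frac{3\varepsilon}\delta\langle t,x-v\rangle.$$

Lemma 3.4 and (4) give $F(s\circ\hat g)\le N$. By (F1) and (5),
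$$-\ln\mathbb Ee^{-f_t(s\circ g)}\le2N.$$

We now use Lindeberg replacement [18]. Put $\alpha=\varepsilon/(\theta\delta)+3\varepsilon/\delta$, and take $\varepsilon$ small enough that $\alpha\le1$. The derivatives of $F$ in one coordinate are cumulants of a scaled $0/1$ variable, so $|\partial_e^kf_t|\le\alpha^k$ for $k=1,2,3$.

Replace the coordinates of $s\circ g$ by those of $\pm\zeta$, one at a time. At coordinate $e$, let $Z(x)$ be the expectation of $e^{-f_t}$ over the other coordinates, with coordinate $e$ set to $x$. Then
$$|Z'''(x)|\le5\alpha^3e^{\alpha|x|}Z(0),\qquad Z(x)\ge e^{-\alpha|x|}Z(0).$$
The first two moments of the exchanged variables agree, so each replacement changes $\ln\mathbb EZ$ by $O(\alpha^3)$. The total change is $O(\alpha^3N/\varepsilon^2)$, which is at most $N$ for small $\varepsilon$.

By (F1), $\min_\nu[D(\nu\|\mu)+\mathbb E_\nu f_t]\le3N$ for every $t$. The expression is convex in $\nu$ and affine in $t$, and both range over compact convex sets. The minimax theorem therefore gives $x\sim\nu$ with

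$$D(\nu\|\mu)+\mathbb EF(x)+\frac{3\varepsilon}\delta\sum_e(\mathbb Ex_e-v_e)_+\le3N.\tag{7}$$

**Step 3 (Exact constraints).** Let $c^*$ minimize $(b\circ(x+\delta\varepsilon\rho))(c)+3\varepsilon\Lambda(c)$, and put $X=x\circ(-1)^{c^*}$. Since $\rho\ge0$, Lemma 3.4 gives

$$(b\circ(X+\delta\varepsilon\rho))(c)\ge-3\varepsilon\Lambda(c)\quad\text{for all }c.\tag{8}$$

Let $k=\sum_{E'}c^*_e$ be the number of sign changes. Comparing $c^*$ with the zero word gives
$$\delta\omega\varepsilon^2k+\Lambda(c^*)\le\theta F(x).$$
Hence

$$\mathbb Ek\le\frac{3\theta N}{\delta\omega\varepsilon^2},\qquad\mathbb E\Lambda(c^*)\le3N.\tag{9}$$

To control the change of mean, let $\iota_e$ be the sign of $\mathbb E[x_ec_e^*]$ and put $\beta=28\varepsilon/\delta$. By Hoeffding's lemma and (4), the sum
$$\sum_c\exp\Big(\sum_{e\in E'}\big(\beta\iota_ex_e-\tfrac12\beta^2\big)c_e-\Lambda(c)\Big)$$
has $\mu$-expectation at most $e^N$. Apply (F1) to its logarithm and retain only the term $c^*$. With (7) and (9), for small $\theta$,

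$$\sum_e|\mathbb EX_e-\mathbb Ex_e|=2\sum_e|\mathbb Ex_ec_e^*|\le\beta\,\mathbb Ek+14N/\beta\le\delta N/\varepsilon.$$

Together with (7), this gives $\sum_e(\mathbb EX_e-v_e)_+\le2\delta N/\varepsilon$.

**Step 4 (Coupling).** Perform Steps 2 and 3 for both signs, obtaining $X^+$ and $X^-$. Set
$$z=v_++\delta\varepsilon\rho+(\mathbb EX^+-v)_++(\mathbb EX^--v)_+.$$
By (6), $\sum z_e\le\varepsilon m+(-11+3+4)\delta N/\varepsilon$, which is within the required bound.

For each sign, couple $x$ with $\pm\zeta$ by (F4), and put
$$u^\pm=\mathbb E[X^\pm\mid\zeta]-\mathbb EX^\pm\mp\zeta.$$
Then $\mathbb E|u^\pm|^2\le4D(\nu\|\mu)+8\mathbb Ek$. This is at most $\chi N/\varepsilon^2$ if first $\theta$ and then $\varepsilon$ are small. Taking conditional expectations in (8), and using $\mathbb EX^\pm+\delta\varepsilon\rho\le z$, gives the required constraints. ∎

## F Proof of Lemma 4.6

**Step 1 (Eliminating light features).** Choose an integer $T$ with $(3/4)^T\le\delta$, and put $\alpha=\delta/(20T2^T)$. Starting from $E\setminus E'$, apply Lemma 4.3 with allowance $\alpha\varepsilon(w+\Lambda)$ while more than $\delta N/\varepsilon^2$ of these features survive. Here $w$ denotes the original weights on all of $E$. There are at most $T$ rounds, and the current weights never exceed $2^Tw$.

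We check the entropy hypothesis with $H=\alpha^2\delta N$. In every round $|a|^2\le4^T\omega^2\varepsilon^2N$. Lemma 3.4, (F1) and (S3) give
$$\operatorname{Ent}(\sigma)\le Ne^{-t/R}+t\,2^T\omega\alpha^{-1}\sqrt{2N\operatorname{Ent}(\sigma)}.$$
Choose $t$ large and then $\omega$ small, both depending only on $\delta$ and $R$. This forces $\operatorname{Ent}(\sigma)\le H$.

The size hypothesis of Lemma 4.3 holds for small $\varepsilon$, and $\sqrt{H/|F|}\le\alpha\varepsilon$. So the total error of this step is at most $\delta\varepsilon(w(c)+\Lambda(c))$. If $E'$ is empty, we are done.

**Step 2 (Choosing the sampling rates).** Put $\chi=\delta/(2C_{\delta,\delta})$. Let $\mathcal Z(\rho)$ be the set of vectors $z$ satisfying the conclusion of Lemma 4.5. It is nonempty, bounded and convex. Its graph is closed, because $b$ and $\zeta\in L^2$ depend continuously on $\rho$, and the witnesses $u^\pm$ have weakly convergent subsequences in $L^2$.

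Apply Lemma 3.4 once more, to an independent Gaussian vector, with $a=\delta b$ and allowance $\varepsilon\Lambda$. Call the resulting mean $z^\circ(\rho)$, and put $G=\hat g-z^\circ$. The mean is continuous in $\rho$, since the minimizer is almost surely unique on $E'$. As $|a|^2\le\varepsilon^2N$, the bound (5) applies. It gives $D(G\|\gamma)\le N$ and $|z^\circ|^2\le2N$.

For $z\in\mathcal Z(\rho)$, the vector $\bar z=z+\delta(z^\circ)_+$ therefore satisfies
$$\sum\bar z_e\le\varepsilon(m-\delta N/\varepsilon^2).$$

Apply Kakutani's theorem on $\Pi\times\{z\ge0:\sum z_e\le\varepsilon m\}$ to the correspondence
$$(\rho,z)\mapsto\Big(\operatorname*{argmax}_{\rho'\in\Pi}\sum_e\rho'_e\bar z_e/\rho_e\Big)\times\mathcal Z(\rho).$$
At a fixed point the maximum equals $\sum\bar z_e$. A competitor $\rho'$ can put mass at least $m-\delta N/\varepsilon^2$ on any one coordinate. Hence $\bar z_e\le\varepsilon\rho_e$ for all $e$, that is, $b\circ\bar z\le\varepsilon w$.

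**Step 3 (Rounding).** Adding the two refits shows that, almost surely,
$$\big(b\circ(\pm\zeta+u^\pm+\delta G)\big)(c)\ge-\varepsilon w(c)-4\varepsilon\Lambda(c)\quad\text{for all }c.$$
Thus $\rho+\zeta\pm u^\pm\pm\delta G$ lies in
$$A_\pm=\{y:\pm(b\circ(y-\rho))(c)\ge-\varepsilon w(c)-4\varepsilon\Lambda(c)\text{ for all }c\}.$$

Translate by $\lfloor\rho\rfloor$ and apply Theorem 3.2 with $\eta=\tau=\delta$ and $\Delta=\chi N/\varepsilon^2$. For small $\varepsilon$ we have $\Delta\ge N\ge1$. We obtain $y\ge0$ in $A_+\cap A_-$ with sum $m$ and at most $2\delta N/\varepsilon^2$ non-integer coordinates.

The weights $b\circ y$ have support at most $m+2\delta N/\varepsilon^2$. Adding the survivors of Step 1 proves both claims. ∎

## G Proof of Theorem 4.7

Let $\eta$ be small and put $\delta=\eta^3$. By Corollary 4.4, at the cost of relative error $\eta\varepsilon$ we may assume $p=O(n/(\eta\varepsilon)^2)$. Discard features that have zero weight or vanish on all words.

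**Strengths.** The features are linear forms on $\mathcal C$, so they define a matroid. Let $\ell$ minimize $\sum\ell_e^2/w_e$ over its base polytope. By Fujishige's theorem [19], each set $U=\{e:\ell_e/w_e\le t\}$ satisfies $\sum_U\ell_e=\operatorname{rank}U$. In particular $\ell>0$. The numbers $k_e=w_e/\ell_e$ play the role of the edge strengths in [2].

Write $\ell$ as the vector of marginals of a random basis. This basis almost surely contains a basis of each such $U$. Hence every random word satisfies $\operatorname{Ent}(c|_U)\le\sum_U\ell_e\operatorname{Ent}(c_e)$. By (F1), for all $x\ge0$,

$$\ln\sum_{c\in\mathcal C|_U}\exp\Big(-\sum_U\ell_ex_ec_e\Big)\le\sum_U\ell_e\ln(1+e^{-x_e})\le\sum_U\ell_ee^{-x_e}.\tag{10}$$

**Bands.** Let $B=\lceil4/\delta^2\rceil$. Choose $\Gamma\ge2/\delta$ so that
$$\sum_{i\ge1}\exp(-\delta^4\Gamma^{i/2})\le\delta^2/2.$$
Class $i$ consists of the features with $\Gamma^{i-1}<k_e\le\Gamma^i$. For some residue modulo $B$, the classes with that residue contain at most $2p/B$ features and have $\ell$-mass at most $2n/B$. Keep these features unchanged.

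The remaining features form bands of $B-1$ consecutive classes. Consider a nonempty band $E_j$, and let $K_j$ be the upper endpoint of its range of strengths. Define

$$U_j=\{f:k_f>K_j\},\qquad r_j=\sum_{E_j}\ell_e,\qquad\Lambda_j(c)=\delta\sum_{U_j}\ell_f\sqrt{k_f/K_j}\;c_f,$$

$$S_j=\sum_{U_j}\ell_f\,e^{-\delta^4\sqrt{k_f/K_j}},\qquad N_j=r_j+\varepsilon^2|E_j|+S_j/\delta^2.$$

For a fixed $f$, the ratios $k_f/K_j>1$ lie in distinct intervals $(\Gamma^i,\Gamma^{i+1}]$. The case $i=0$ occurs only if $f$ was kept unchanged. Therefore $\sum S_j\le\delta^2n$, and

$$\sum_jr_j\le n,\qquad\sum_jN_j=O(n/\eta^2),\qquad\sum_jK_j\Lambda_j(c)\le2\delta\,w(c).\tag{11}$$

**Each band is one scale.** Restrict the code to $E_j\cup U_j$. Use the weights $w/K_j$ on $E_j$, the allowance $\Lambda_j$, and $R=\Gamma^B$.

Both $U_j$ and $E_j\cup U_j$ are level sets. So the subcode vanishing on $U_j$ has dimension $r_j\ge1$. The three conditions hold as follows.

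- (S1) follows from $w_e/K_j\le\ell_e$ and the definition of $N_j$.
- (S2) is (10) applied to $U_j$.
- For (S3), apply (10) to $E_j\cup U_j$. This gives the bound $r_je^{-t/R}+S_je^{-t\delta/2}\le N_je^{-t/R}$.

**Summation.** Apply Lemma 4.6 to every band and undo the scaling. The required bound on $\varepsilon$ depends only on $\eta$. By (11), the total error is at most $(1+11\delta)\varepsilon\,w(c)$. The total support is at most
$$\frac{2p}B+\sum_j\frac{\kappa r_j+33\delta N_j}{\varepsilon^2}\le\big(\kappa+O(\eta)\big)\frac n{\varepsilon^2}.$$
Including the preliminary sparsification, the relative error is $(1+O(\eta))\varepsilon$. All implied constants are absolute. Rescaling $\varepsilon$ and $\eta$ completes the proof. ∎
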